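\documentclass[pra,aps,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{task}{Task}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\im}{Im}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Tight bounds on the learning advantage of conjugate states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Measuring a quantum state $\rho$ jointly with its complex conjugate $\rho^*$ can save exponentially many samples. Here we ask how large the saving can be, over all tasks, when quantum memory is unlimited. We determine up to constant factors how many copies of $\rho$ are needed, in the worst case, to reproduce an experiment on $k$ copies of $\rho\otimes\rho^*$. Let $\rho$ have dimension $d$ and rank at most $r$, and put $\kappa=\min\{r,\sqrt k\}$. Estimating the probability of an event to precision $\eps$ takes $\Theta(k\sqrt{d\kappa}/\eps+k/\eps^2)$ copies. Sampling the outcome to squared Hellinger distance $\eps$ takes $\Theta(kd\kappa/\eps)$ copies. For general mixed states, $k\le d^2$ and constant error, these costs are $k^{5/4}d^{1/2}$ and $k^{3/2}d$, whereas preparing the conjugates is known to cost $kd^2$. A single experiment, built from port-based teleportation, attains both lower bounds. For states with eigenvalues $\mathcal O(1/d)$, such as weak signals on a thermal background, the dimension drops out of the estimation cost and the largest advantage is a $3/2$ power.
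\end{abstract}
\maketitle

\section{Introduction}

The number of samples needed to learn about a quantum system depends on what can be measured together. Entangled measurements on two copies of a state can be exponentially more informative than measurements on single copies~\cite{CCHL,Huang22}. King, Wan and McClean~\cite{KWM} found that the choice of the second state matters as well. They showed that $\mathcal O(\log d)$ measurements of $\rho\otimes\rho^*$ determine all displacement amplitudes of a $d$-dimensional state to constant precision. For prime $d$, a learner with a small quantum memory and no conjugates needs $\Omega(\sqrt d)$ measurements. Related separations between memories of different sizes appear in Ref.~\cite{Noller}.

For this task a larger memory can stand in for the conjugate, by shadow tomography~\cite{Aaronson}. For other tasks it cannot. A swap test between $\psi$ and $\psi^*$ checks whether a pure state is real, and doing so from $\psi$ alone takes $\Omega(\sqrt d)$ copies with any amount of memory~\cite{CHM,HBK}. This is the argument used in Ref.~\cite{KWM} to show that $\rho^*$ is hard to produce, and it has since been extended to query access~\cite{TWZ}. Sampling from the Pauli distribution of a state is also hard without conjugates~\cite{Hinsche}. These examples bound the value of a conjugate from below. They leave open whether some other task, perhaps involving mixed states or many conjugates at once, gains much more.

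A general bound from above comes from manufacturing the conjugates. The optimal approximate conjugation of pure states is known~\cite{BHW,Brzic}. Fanizza, Grinko, Scharnhorst and Spilecki~\cite{FGSS} recently showed that $\mathcal O(krd/\eps)$ copies of a rank-$r$ state suffice to prepare $(\rho^*)^{\otimes k}$ with infidelity $\eps$, and that this is optimal. For a general mixed state, one conjugate therefore costs as much as full tomography. A learner, however, needs only the classical result of the experiment that would have used it.

In this work we find the cost of that result, simultaneously in the number of conjugates, the dimension, the rank and the error. Estimating a probability, sampling an outcome and preparing the state turn out to have three different costs. For one copy of $\rho\otimes\rho^*$ they are $\sqrt d$, $d$ and $d^2$. Reality testing thus shows the largest advantage available to any test on a constant number of copies. It is no longer extremal when $k$ grows, since conjugates become more valuable when measured together. In a test, each of them can be worth $k^{1/4}\sqrt d$ ordinary copies, for $k$ up to $d^2$.

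Our algorithms start from a familiar construction. We partially transpose the measurement operators and average them over all placements among the available copies. This is a U-statistic~\cite{Hoeffding,GB}, of the kind used in state certification~\cite{BOW} and, after single-copy measurements, in classical shadows~\cite{HKP}. For sampling we normalize the positive parts of these operators as in the pretty good measurement~\cite{HW}. The main new ingredient is a second-moment inequality, valid at every order, in which the rank of $\rho$ is replaced by $\min\{r,\sqrt k\}$. The lower bounds use probabilistic port-based teleportation~\cite{IH,SSMH} to show that this effective rank is attained.

We give two applications. The first determines the largest advantage of conjugates in property testing. The second concerns weak signals on a thermal background, the sensing regime considered in Ref.~\cite{KWM}.

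\section{Cost of replacing conjugate quantum states}

We first define the experiments to be reproduced. Conjugation and transposition refer to a fixed basis of $\C^d$, so $\rho^*=\rho^T$.

\begin{definition}
A \emph{$k$-pair experiment} is a finite POVM $\{M_s\}$ on $(\C^d)^{\otimes k}\otimes(\C^d)^{\otimes k}$. Its outcome distribution is
\begin{equation}
p_\rho(s)=\Tr\big[M_s\big(\rho^{\otimes k}\otimes(\rho^*)^{\otimes k}\big)\big].
\end{equation}
\end{definition}

This covers every protocol with finitely many outputs that consumes at most $k$ copies each of $\rho$ and $\rho^*$, whatever its memory or adaptivity. In the following two tasks the experiment is known. The learner receives copies of $\rho$ only, may measure all of them jointly, and must succeed for every $\rho$ of rank at most $r$.

\begin{task}\label{task:est}
\emph{(Estimation)} Given a set $\mathcal S$ of outcomes, estimate $p_\rho(\mathcal S)$ to within $\eps$, with probability at least $2/3$.
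\end{task}

\begin{task}\label{task:samp}
\emph{(Sampling)} Output $s$ from a distribution $q_\rho$ with
\begin{equation}
H^2(p_\rho,q_\rho):=\sum_s\Big(\sqrt{p_\rho(s)}-\sqrt{q_\rho(s)}\Big)^2\le\eps .
\end{equation}
\end{task}

The quantity $H^2$ is the classical counterpart of infidelity, and the total variation distance lies between $H^2/2$ and $H$. Throughout, $d\ge2$, $1\le r\le d$, $k\ge1$, and $0<\eps\le1$. Copy counts are positive integers, all implied constants are absolute, and
\begin{equation}
\kappa:=\min\{r,\sqrt k\}.
\end{equation}

We begin with the lower bounds, which are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a constant $\eps_0>0$ with the following property. For all $d,r,k$ there are a $k$-pair experiment and a set $\mathcal S$ such that, for all $\eps\le\eps_0$, Task~\ref{task:est} requires $\Omega(k\sqrt{d\kappa}/\eps+k/\eps^2)$ copies and Task~\ref{task:samp} requires $\Omega(kd\kappa/\eps)$ copies.
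\end{theorem}

No experiment is harder to reproduce than this one. The algorithms of Appendix~\ref{app:alg} match both bounds.

\begin{theorem}\label{thm:est}
For every $k$-pair experiment, Task~\ref{task:est} can be solved with $\mathcal O(k\sqrt{d\kappa}/\eps+k/\eps^2)$ copies of $\rho$.
\end{theorem}

\begin{theorem}\label{thm:samp}
For every $k$-pair experiment, Task~\ref{task:samp} can be solved with $\mathcal O(kd\kappa/\eps)$ copies of $\rho$, regardless of the number of outcomes.
\end{theorem}

\begin{table}[t]
\begin{ruledtabular}
\begin{tabular}{lcc}
Goal & Copies of $\rho$ & $r=d$, $k\le d^2$\\
\hline
Estimate & $k\sqrt{d\kappa}/\eps+k/\eps^2$ & $k^{5/4}d^{1/2}$\\
Sample & $kd\kappa/\eps$ & $k^{3/2}d$\\
Prepare~\cite{FGSS} & $kdr/\eps$ & $kd^2$
\end{tabular}
\end{ruledtabular}
\caption{Worst-case cost of replacing $k$ conjugates, up to constants. The last column has constant error.}
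\label{tab}
\end{table}

Table~\ref{tab} compares these costs with preparation. For $k\ll r^2$, every experiment can be sampled with far fewer copies than it takes to prepare its input. For $k\ge r^2$ the two costs agree. In that range Theorem~\ref{thm:lower} strengthens the lower bound for preparation, because it applies even when the output need only look correct to one measurement fixed in advance.

\section{Saturation of the rank}

The appearance of $\sqrt k$ can be understood from both sides. Suppose that $\rho$ is close to maximally mixed on a known $t$-dimensional subspace, with its support slightly tilted. The tilt is described by a vector $z$ with $t(d-t)$ complex entries. One of its two indices belongs to the purifying system, which the learner does not hold. When $k\gg t^2$, the other copies supply enough entanglement with that system to recover the missing index, as in port-based teleportation. With constant probability, $k$ copies of $\rho$ then yield one exact copy of a pure state of dimension $t(d-t)+1$, and $k$ copies of $\rho^*$ yield its conjugate. An experiment can therefore work in dimension about $d\kappa$.

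Conversely, at most $\sqrt k$ eigenvalues of any state exceed $1/\sqrt k$. We bound their contribution by counting. The remaining eigenvalues produce a Young diagram whose height and width are both $\mathcal O(\sqrt k)$. In Appendix~\ref{app:moment} we show that on such a diagram each exchange of particles between two replicas costs a factor $\mathcal O(\sqrt k)$, however many eigenvalues are involved.

A factor $\sqrt k$ is also known to govern tomography with $k$-copy measurements~\cite{CLL}; see Ref.~\cite{NZ} for the low-rank problem. Here we need to control all orders of the expansion in $\rho$, including those that mix a state with its transpose.

\section{Application 1: Testing properties of quantum states}

A testing problem asks which of two disjoint sets contains $\rho$, with success probability $2/3$. Estimating the acceptance probability of a tester to within $1/7$ decides the problem. Together with the hard instances of Appendix~\ref{app:lower}, this gives the following.

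\begin{corollary}\label{cor:test}
Any testing problem on states of rank at most $r$ that can be solved with $k$ copies of $\rho\otimes\rho^*$ can be solved with $\mathcal O(k\sqrt{d\kappa})$ copies of $\rho$. Some problem that can be solved with $\mathcal O(k)$ copies of $\rho\otimes\rho^*$ requires $\Omega(k\sqrt{d\kappa})$ copies of $\rho$.
\end{corollary}

The largest factor by which conjugates reduce the cost of a test is therefore $\Theta(\sqrt{rd})$. This is $\Theta(\sqrt d)$ for pure states and $\Theta(d)$ for general mixed states. The corollary also transfers lower bounds: a problem that needs $N$ copies of $\rho$ needs $\Omega((N/\sqrt d)^{4/5})$ copies of $\rho\otimes\rho^*$.

\section{Application 2: Signals on a thermal background}

The hard states of Ref.~\cite{KWM} are small perturbations of the maximally mixed state, and satisfy $\rho\le\Lambda\id/d$ for a constant $\Lambda$. Shadow tomography removes the exponential advantage for their linear properties. One might still hope for a nonlinear property of such states on which the advantage survives a large memory. There is none, although a polynomial advantage remains.

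\begin{theorem}\label{thm:hot}
Replace the promise on the rank by $\rho\le\Lambda\id/d$. For every $k$-pair experiment, Task~\ref{task:est} can then be solved with
\begin{equation}
\mathcal O\big(k^{3/2}\sqrt\Lambda/\eps+k/\eps^2\big)
\end{equation}
copies of $\rho$. This is optimal in the worst case whenever $\Lambda\ge8$, $d\ge\Lambda\sqrt k$ and $\eps\le\eps_0$.
\end{theorem}

The upper bound is proved in Appendix~\ref{app:alg} and the lower bound in Appendix~\ref{app:lower}. In particular, any exponential saving from conjugates in detecting such signals must rely on a restriction, such as limited memory, on the learner who lacks them.

\section{Conclusions and outlook}

We have determined how many ordinary copies can be needed to replace an experiment with conjugate states. The answer depends on whether one wants a probability, a sample or the state itself. In the first two cases the rank of the state matters only up to $\sqrt k$.

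Our algorithms measure all of their copies jointly, and we make no claim about their gate complexity. It would be useful to know how much memory is needed to reach the same costs. Our sampling bounds are tight in squared Hellinger distance. In total variation distance they are tight in $k$, $d$ and $r$, but leave the dependence on the error between $1/\eps$ and $1/\eps^2$.

\onecolumngrid
\appendix

\section{Background}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. For an operator $Z$ on $\ell$ copies of $\C^d$, $\Sym(Z)$ is the average of its conjugates by permutations of the copies. We write $(n)_v=n!/(n-v)!$. A Young diagram $\lambda$ has row lengths $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_1'$ rows, and $V^d_\lambda$ is the corresponding irreducible representation of $U(d)$. We use the following standard results.

\begin{fact}[Schur--Weyl and Howe duality~\cite{GW}]\label{fact:sw}
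We have $(\C^d)^{\otimes\ell}=\bigoplus_\lambda V_\lambda^d\otimes S_\lambda$, where $\lambda$ has $\ell$ boxes and at most $d$ rows. The projectors $\Pi_\lambda$ onto the summands are central in the algebra spanned by permutations, and permutation-invariant operators act only on the factors $V^d_\lambda$. If $\Pi_\mu$ acts on a subset of the copies, then $\Pi_\lambda\Pi_\mu=0$ unless $\mu\subseteq\lambda$. The symmetric subspace of $(\C^d\otimes\C^h)^{\otimes\ell}$ is $\bigoplus_\lambda V^d_\lambda\otimes V^h_\lambda$, where $\lambda$ has $\ell$ boxes and at most $\min\{d,h\}$ rows.
\end{fact}

\begin{fact}[Jucys--Murphy eigenvalues~\cite{OV}]\label{fact:jm}
Let $G_{yx}$ represent the Lie algebra element $\ket y\bra x$ on $V^h_\nu$. The operator $\sum_{x,y}\ket x\bra y\otimes G_{yx}$ on $\C^h\otimes V^h_\nu$ is Hermitian, with eigenvalues among $\nu_i-i+1$ for $1\le i\le h$. Its norm is thus at most $\max\{\nu_1,h\}$.
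\end{fact}

\begin{fact}[\cite{Schensted} and \cite{OW}, Fact 1.15]\label{fact:rsk}
Measuring $\{\Pi_\lambda\}$ on $\rho^{\otimes\ell}$ gives a diagram distributed as the RSK shape of a word of $\ell$ independent letters drawn from the spectrum of $\rho$. For this shape, $\lambda_1$ is the length of the longest weakly increasing subsequence, and $\lambda_1'$ is the length of the longest strictly decreasing subsequence.
\end{fact}

\begin{fact}[\cite{OW}, Theorem 1.4]\label{fact:ow}
Measuring $\{\Pi_\lambda\}$ on $k$ copies of the maximally mixed state on $\C^t$ gives $\E\lambda_t\ge k/t-2\sqrt k$.
\end{fact}

\section{Simulating conjugate experiments}\label{app:alg}

\subsection{The algorithms}

Call an operator on $(\C^d)^{\otimes k}\otimes(\C^d)^{\otimes k}$ \emph{symmetric} if it commutes with permutations within each half. Averaging over these permutations does not change $p_\rho$, so we assume that every $M_s$ is symmetric.

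Take two groups of $N\ge k$ copies of $\rho$, and write $\langle Z\rangle=\Tr[Z\rho^{\otimes2N}]$. For a symmetric Hermitian $M$, let $M^\Gamma$ be its transpose on the second half. Let $\hat M$ be the average of $M^\Gamma$ over all choices of $k$ copies from the first group for its first half and $k$ copies from the second group for its second half. Then $\hat M$ is Hermitian, and
\begin{equation}
\langle\hat M_s\rangle=p_\rho(s),\qquad \sum_s\hat M_s=\id .
\end{equation}
The operators $\hat M_s$ need not be positive.

\begin{alg}[Estimation]\label{alg:est}
\textbf{Input:} a set $\mathcal S$ and $2N$ copies of $\rho$. \textbf{Output:} an estimate of $p_\rho(\mathcal S)$.
\begin{enumerate}
\item Set $M=\sum_{s\in\mathcal S}M_s$.
\item Measure the observable $\hat M$ and output the eigenvalue obtained.
\end{enumerate}
\end{alg}

\begin{alg}[Sampling]\label{alg:samp}
\textbf{Input:} $2N$ copies of $\rho$. \textbf{Output:} an outcome $s$.
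\begin{enumerate}
\item Set $Y_s=(\hat M_s+|\hat M_s|)/2$ and $Y=\sum_sY_s$. Note that $Y\ge\id$.
\item Measure the POVM $\{Y^{-1/2}Y_sY^{-1/2}\}$ and output the result.
\end{enumerate}
\end{alg}

\subsection{Expanding the second moment}

Both algorithms are analyzed through the Hoeffding decomposition~\cite{Hoeffding,GB} of $\langle\hat M^2\rangle$. Complete $B_0=\rho^{1/2}$ to a Hilbert--Schmidt orthonormal basis $B_0,\dots,B_{d^2-1}$. We call $B_1,\dots,B_{d^2-1}$ \emph{letters}. For a word $\alpha=(\alpha_1,\dots,\alpha_a)$ in these letters, put
\begin{equation}
B_\alpha=B_{\alpha_1}\otimes\dots\otimes B_{\alpha_a},\qquad \Delta_\alpha=B_\alpha(\rho^{1/2})^{\otimes a}.
\end{equation}
For $0\le a,b\le k$ define
\begin{equation}\label{eq:W}
W_{ab}(M)=\binom ka\binom kb\sum_{|\alpha|=a,\ |\beta|=b}
\Big|\Tr\Big[M\Big((\Delta_\alpha\otimes\rho^{\otimes(k-a)})\otimes(\Delta_\beta\otimes\rho^{\otimes(k-b)})^T\Big)\Big]\Big|^2 .
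\end{equation}
In particular $W_{00}(M)=\langle\hat M\rangle^2$.

\begin{lemma}\label{lem:hoeffding}
With $\zeta=k/N$, we have $\langle\hat M^2\rangle\le\sum_{a,b=0}^k\zeta^{a+b}W_{ab}(M)$.
\end{lemma}
\begin{proof}
By Parseval's identity,
\begin{equation}
\langle\hat M^2\rangle=\big\|(\rho^{1/2})^{\otimes2N}\hat M\big\|_2^2
=\sum_{\gamma\in\{0,\dots,d^2-1\}^{2N}}\Big|\Tr\Big[\hat M\bigotimes_{x=1}^{2N}B_{\gamma_x}\rho^{1/2}\Big]\Big|^2 .
\end{equation}
Here $B_0\rho^{1/2}=\rho$, and $B_j\rho^{1/2}$ is traceless for $j\ne0$. Suppose that $\gamma$ has $a$ nonzero entries in the first group and $b$ in the second. A placement of $M^\Gamma$ contributes only if it covers all of them, and it then contributes the trace appearing in Eq.~\eqref{eq:W}. The fraction of such placements is $\binom ka\binom kb/\big(\binom Na\binom Nb\big)$. There are $\binom Na\binom Nb$ choices for the positions of the nonzero entries. Hence
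\begin{equation}
\langle\hat M^2\rangle=\sum_{a,b}\frac{\binom ka\binom kb}{\binom Na\binom Nb}W_{ab}(M),
\end{equation}
and $\binom ka/\binom Na\le\zeta^a$.
\end{proof}

All of our upper bounds follow from the next proposition, which is proved in Appendix~\ref{app:moment}.

\begin{proposition}\label{prop:key}
There is an absolute constant $C\ge1$ such that the following holds with $D=Cd\kappa$. For every $\rho$ of rank at most $r$ there are positive semidefinite operators $\omega_0=\rho^{\otimes k},\omega_1,\dots,\omega_k$ with $\Tr\omega_a\le D^a$ such that, for every symmetric $M$ with $0\le M\le\id$,
\begin{align}
W_{ab}(M)&\le\Tr[M(\omega_a\otimes\omega_0^T)]\,\Tr[M(\omega_0\otimes\omega_b^T)],\label{eq:key1}\\
W_{ab}(M)&\le D^{\min\{a,b\}},\label{eq:key2}\\
W_{ab}(M)&\le(kd\|\rho\|)^{\min\{a,b\}}.\label{eq:key3}
\end{align}
\end{proposition}

\subsection{Analysis of the algorithms}

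\begin{proof}[Proof of Theorem~\ref{thm:est} and of the upper bound in Theorem~\ref{thm:hot}]
Choose $N\ge\max\{24k/\eps^2,\,6k\sqrt D/\eps\}$, so that $\zeta$ and $\zeta^2D$ are at most $1/2$. The output of Algorithm~\ref{alg:est} has mean $p_\rho(\mathcal S)$. By Lemma~\ref{lem:hoeffding} and Eq.~\eqref{eq:key2}, its variance is at most
\begin{equation}
\sum_{(a,b)\ne(0,0)}\zeta^{a+b}D^{\min\{a,b\}}
\le\frac{1}{1-\zeta^2D}\cdot\frac{1+\zeta}{1-\zeta}-1
\le4\zeta+6\zeta^2D\le\frac{\eps^2}3 .
\end{equation}
Chebyshev's inequality gives Theorem~\ref{thm:est}. If $\rho\le\Lambda\id/d$, then Eq.~\eqref{eq:key3} allows the same calculation with $k\Lambda$ in place of $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samp}]
Choose $N\ge4kD/\eps$ and put $\omega=\sum_a\zeta^a\omega_a$. Then $\Tr\omega\le(1-\zeta D)^{-1}\le1+2\zeta D$. Lemma~\ref{lem:hoeffding} and Eq.~\eqref{eq:key1} give
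\begin{equation}
\langle|\hat M_s|\rangle^2\le\langle\hat M_s^2\rangle\le\Tr[M_s(\omega\otimes\omega_0^T)]\,\Tr[M_s(\omega_0\otimes\omega^T)] .
\end{equation}
Each factor on the right sums over $s$ to $\Tr\omega$. By Cauchy--Schwarz, $\sum_s\langle|\hat M_s|\rangle\le\Tr\omega$, and therefore
\begin{equation}
\eta:=\langle Y\rangle-1\le\zeta D\le\eps/4 .
\end{equation}
Write $p_s=p_\rho(s)$ and $y_s=\langle Y_s\rangle$, and let $q_s$ be the output distribution of Algorithm~\ref{alg:samp}. Since $y_s\ge p_s$,
\begin{equation}
\sum_s(\sqrt{y_s}-\sqrt{p_s})^2\le\sum_s(y_s-p_s)=\eta .
\end{equation}
With $R=(\rho^{1/2})^{\otimes2N}$ we have $\sqrt{q_s}=\|Y_s^{1/2}Y^{-1/2}R\|_2$ and $\sqrt{y_s}=\|Y_s^{1/2}R\|_2$. Thus
\begin{equation}
\sum_s(\sqrt{q_s}-\sqrt{y_s})^2\le\sum_s\|Y_s^{1/2}(Y^{-1/2}-\id)R\|_2^2=\langle(Y^{1/2}-\id)^2\rangle\le\eta ,
\end{equation}
where the last step uses $Y\ge\id$. The triangle inequality now gives $H^2(p,q)\le4\eta\le\eps$.
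\end{proof}

\section{Bounding the second moment}\label{app:moment}

This appendix proves Proposition~\ref{prop:key}. We first set up a kind of bound that survives tensor products and transposition, so that the two halves of the experiment can be treated separately. We then establish it for the large and the small eigenvalues of $\rho$.

\subsection{Weights of a family of operators}

\begin{definition}
Let $T=(T_\alpha)$ be a finite family of operators on a space $A$, and put $\mathcal T=\sum_\alpha T_\alpha\otimes T_\alpha^\dagger$. For $\omega,\tau\ge0$, we call $T$ \emph{elementary with weights $(\omega,\tau)$} if
\begin{equation}\label{eq:elem}
|\bra\phi\mathcal T\ket\chi|^2\le\bra\phi\omega\otimes\tau\ket\phi\,\bra\chi\tau\otimes\omega\ket\chi\qquad\text{for all }\phi,\chi\in A\otimes A .
\end{equation}
We say that $T$ \emph{has weights $(\omega,\tau)$} if $T_\alpha=\sum_jT^j_\alpha$ for finitely many elementary families $T^j$ whose weights satisfy $\sum_j\omega_j=\omega$ and $\sum_j\tau_j=\tau$.
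\end{definition}

Equation~\eqref{eq:elem} is equivalent to a factorization
\begin{equation}\label{eq:fact}
\mathcal T=(\omega\otimes\tau)^{1/2}K(\tau\otimes\omega)^{1/2},\qquad\|K\|\le1 .
\end{equation}
For example, a family consisting of one operator $\tau\ge0$ is elementary with weights $(\tau,\tau)$.

\begin{lemma}\label{lem:weights}
Let $T$ and $T'$ have weights $(\omega,\tau)$ and $(\omega',\tau')$.
\begin{enumerate}
\item[(a)] For $c\ge0$, the families $(cT_\alpha)$, $(T_\alpha^T)$ and $(T_\alpha\otimes T'_\beta)$ have weights $(c^2\omega,\tau)$, $(\tau^T,\omega^T)$ and $(\omega\otimes\omega',\tau\otimes\tau')$ respectively.
\item[(b)] If $M\ge0$, then $\sum_\alpha|\Tr[MT_\alpha]|^2\le\Tr[M\omega]\Tr[M\tau]$.
\item[(c)] Let $M$ be Hermitian on $A\otimes B$ with $\|M\|\le1$, let $\varphi$ be a state on $B$, and put $M_\alpha=\Tr_A[M(T_\alpha\otimes\id)]$. Then $\sum_\alpha\Tr[M_\alpha^\dagger M_\alpha\varphi]\le\Tr\omega\,\Tr\tau$.
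\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that the families are elementary. Part (a) follows by scaling, transposing and tensoring Eq.~\eqref{eq:fact}. The left side of (b) is $\Tr[(M\otimes M)\mathcal T]$. Write $M\otimes M=\sum_i\ket{\phi_i}\bra{\phi_i}$, apply Eq.~\eqref{eq:elem} with $\phi=\chi=\phi_i$, and sum using Cauchy--Schwarz. The left side of (c) is $\Tr[M_{A'B}M_{AB}(\mathcal T_{AA'}\otimes\varphi_B)]$, which is at most $\|\mathcal T\|_1$. By Eq.~\eqref{eq:fact} and H\"older's inequality, $\|\mathcal T\|_1\le\Tr\omega\,\Tr\tau$.

For general families, (a) follows by expanding the sums. The left sides of (b) and (c) are squares of seminorms of $T$. They are therefore handled by the triangle inequality followed by $\sum_j\sqrt{x_jy_j}\le(\sum_jx_j)^{1/2}(\sum_jy_j)^{1/2}$.
\end{proof}

\subsection{Large eigenvalues}

\begin{lemma}\label{lem:heavy}
Let $\mathcal A$ be an orthonormal set of operators orthogonal to $B_0$, and let $0\le u\le n$. For words $\alpha\in\mathcal A^u$ put
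\begin{equation}
C_\alpha=\binom nu^{1/2}\Sym\big(B_\alpha\otimes B_0^{\otimes(n-u)}\big),\qquad
T_\alpha=C_\alpha(\rho^{1/2})^{\otimes n}=\binom nu^{1/2}\Sym\big(\Delta_\alpha\otimes\rho^{\otimes(n-u)}\big).
\end{equation}
Then $\sum_\alpha|\Tr[ZC_\alpha]|^2\le\|Z\|_2^2$ for every $Z$. Moreover $T$ has weights $(\omega,\rho^{\otimes n})$ with $\Tr\omega\le|\mathcal A|^u$.
\end{lemma}
\begin{proof}
For coefficients $c_\alpha$, the operator $\Sym(\sum_\alpha c_\alpha B_\alpha\otimes B_0^{\otimes(n-u)})$ is an average of $\binom nu$ terms, one for each set of positions occupied by the letters. These terms are mutually orthogonal and have Hilbert--Schmidt norm at most $\|c\|_2$. Hence $\|\sum_\alpha c_\alpha C_\alpha\|_2\le\|c\|_2$. Duality gives the first claim, and we also obtain $\|C_\alpha\|_2\le1$.

With $\tau=\rho^{\otimes n}$ we have $\mathcal T=\sum_\alpha(C_\alpha\otimes\tau^{1/2})(\tau^{1/2}\otimes C_\alpha^\dagger)$. Cauchy--Schwarz gives Eq.~\eqref{eq:elem} with $\omega=\sum_\alpha C_\alpha C_\alpha^\dagger$, whose trace is at most $|\mathcal A|^u$.
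\end{proof}

\subsection{Small eigenvalues}

Fix an eigenbasis $\{\ket i\}$ of $\rho$, and write $\ket I=\ket{i_1}\cdots\ket{i_v}$ for $I\in[d]^v$.

\begin{lemma}\label{lem:light}
Let $\sigma$ be obtained from $\rho$ by setting to zero all eigenvalues larger than $1/\sqrt k$. For $0\le v\le n\le k$, the family
\begin{equation}
T_{IJ}=\binom nv^{1/2}\Sym\big(\ket I\bra J(\sigma^{1/2})^{\otimes v}\otimes\rho^{\otimes(n-v)}\big),\qquad I,J\in[d]^v,
\end{equation}
has weights $(\omega,\rho^{\otimes n})$ with $\Tr\omega\le(C_1d\sqrt k)^v$, where $C_1$ is an absolute constant.
\end{lemma}

We deduce this from the following exchange inequality, whose proof is given at the end of this appendix. A sum over $\vec x$ runs over ordered $v$-tuples of distinct positions, and ``rest'' denotes the other positions.

\begin{lemma}\label{lem:exchange}
Let $\sigma\ge0$ be diagonal in the basis $\{\ket i\}$, and let $1\le v\le\ell$. On $\ell$ copies of $\C^d$ define
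\begin{equation}
F_{IJ}=\sum_{\vec x}\big(\ket I\bra J(\sigma^{1/2})^{\otimes v}\big)_{\vec x}\otimes\sigma^{\otimes\mathrm{rest}},\qquad
G=\sum_{\vec x}\id_{\vec x}\otimes\sigma^{\otimes\mathrm{rest}} .
\end{equation}
For each $\lambda$, the family $(\Pi_\lambda F_{IJ})$ is elementary with weights $(L_\lambda^v\,\Pi_\lambda G,\ \Pi_\lambda\sigma^{\otimes\ell})$, where $L_\lambda=2\max\{\lambda_1,\lambda_1'\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:light} using Lemma~\ref{lem:exchange}]
For $v=0$ the family consists of $\rho^{\otimes n}$ alone, so let $v\ge1$. Expand each factor $\rho$ as $\sigma+\sigma'$, where $\sigma'=\rho-\sigma\ge0$, and let $S$ be the set of positions that do not carry $\sigma'$. This gives
\begin{equation}
T_{IJ}=c\sum_{S\subseteq[n]}\sum_\lambda\Pi_\lambda^SF^S_{IJ}\otimes(\sigma')^{\otimes S^c},\qquad c^2=\frac{1}{v!\,(n)_v},
\end{equation}
where a superscript $S$ indicates an operator on the positions in $S$. For $|S|<v$ we have $F^S_{IJ}=G^S=0$. By Lemmas~\ref{lem:exchange} and~\ref{lem:weights}(a), $T$ has weights
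\begin{equation}
\omega=c^2\sum_{S,\lambda}L_\lambda^v\,\Pi^S_\lambda G^S\otimes(\sigma')^{\otimes S^c},\qquad
\tau=\sum_{S,\lambda}\Pi_\lambda^S\sigma^{\otimes S}\otimes(\sigma')^{\otimes S^c}=\rho^{\otimes n}.
\end{equation}

To bound $\Tr\omega$, fix one of the $(n)_v$ tuples $\vec x$, and insert $\sum_\mu\Pi_\mu$ on the positions of $S$ outside $\vec x$. By Fact~\ref{fact:sw}, only diagrams $\lambda$ obtained from $\mu$ by adding $v$ boxes contribute. Thus $L_\lambda\le2(Z+v)$, where $Z=\max\{\mu_1,\mu_1'\}$. Summing over $\lambda$ and tracing out $\id_{\vec x}$ gives
\begin{equation}\label{eq:tromega}
\Tr\omega\le\frac{(2d)^v}{v!}\,\E\,(Z+v)^v .
\end{equation}
By Fact~\ref{fact:rsk}, the distribution of $\mu$ in this expectation is as follows. Draw a word of length $n-v$ from the spectrum of $\rho$, delete the symbols whose probability exceeds $\theta:=1/\sqrt k$, and take the RSK shape.

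The probability that $j$ given positions all survive and carry a weakly increasing sequence is the complete symmetric polynomial $h_j$ in the eigenvalues of $\sigma$. The probability for a strictly decreasing sequence is no larger. Since $\Tr\sigma^i\le\theta^{i-1}$,
\begin{equation}
h_j=\frac1{j!}\sum_{\pi\in S_j}\ \prod_{\text{cycles }o\text{ of }\pi}\Tr\sigma^{|o|}
\le\frac1{j!}\sum_{\pi\in S_j}\theta^{\,j-\#\mathrm{cycles}(\pi)}=\frac1{j!}\prod_{i=0}^{j-1}(1+i\theta).
\end{equation}
A union bound and $j!\ge(j/e)^j$ show that, for integers $j\ge25\sqrt k$,
\begin{equation}
\Pr[Z\ge j]\le\frac{2k^j(1+j\theta)^j}{(j!)^2}\le2\Big[e^2\Big(\frac k{j^2}+\frac{\sqrt k}j\Big)\Big]^j\le2e^{-j}.
\end{equation}
Hence $\E\,e^{Z/(2\sqrt k)}\le e^{25/2}+2\sum_{j\ge1}e^{-j/2}\le e^{13}$. Finally, $y^v/v!\le(2\sqrt k)^ve^{y/(2\sqrt k)}$ for $y\ge0$. Applying this with $y=Z+v$ in Eq.~\eqref{eq:tromega} yields $\Tr\omega\le(4d\sqrt k)^ve^{v/2+13}$. We may take $C_1=4e^{14}$.
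\end{proof}

\subsection{Combining the two parts}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
The traces in Eq.~\eqref{eq:W} are linear in each letter. Hence $W_{ab}$ is unchanged when an orthonormal basis of a subspace of letters is replaced by another. It can only increase when further operators are admitted as letters. Either change may be made in one half alone.

\emph{Choice of letters.} If $r\le\sqrt k$, let $P$ project onto the support of $\rho$. Otherwise let $P$ project onto the eigenvectors with eigenvalue larger than $1/\sqrt k$. In both cases $m:=\Tr P\le\kappa$. Put $\sigma=(\id-P)\rho$, and let $\mathcal L$ be the space of operators $B$ with $BP=0$. It has dimension $d(d-m)$.

Choose the letters to be an orthonormal basis of $\mathcal L\cap B_0^\perp$, together with a set $\mathcal A$ of at most $md$ further letters. We call the elements of $\mathcal A$ \emph{heavy}. Enlarge the first set to an orthonormal basis of $\mathcal L$, and rotate it to the matrix units $\ket i\bra j$ with $P\ket j=0$. We call these \emph{light}. A light letter has $\Delta=\ket i\bra j\sigma^{1/2}$, and in this expression we may let $j$ range over all of $[d]$, since the added terms vanish. If $r\le\sqrt k$, then $\sigma=0$ and all words containing a light letter can be dropped.

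\emph{Splitting the positions.} Consider words with $u$ heavy and $v=a-u$ light letters, in any one of the $\binom au$ possible patterns. Put $w=k-a$, $n_1=u+\lfloor w/2\rfloor$ and $n_2=v+\lceil w/2\rceil$, so that $n_1+n_2=k$. The ratio $(w+i)/i$ is nonincreasing in $i$, and $w+i\le2(\lfloor w/2\rfloor+i)$ for $i\ge1$. Therefore
\begin{equation}
\binom ka=\prod_{i=1}^a\frac{w+i}i\le\prod_{i=1}^u\frac{w+i}i\prod_{i=1}^v\frac{w+i}i\le2^a\binom{n_1}u\binom{n_2}v .
\end{equation}
Since $M$ is symmetric, we can place the heavy letters among the first $n_1$ positions and the light letters among the last $n_2$, and symmetrize within each group, without changing any trace. Up to a factor of at most $2^{a/2}$, the operators $\binom ka^{1/2}\Delta_\alpha\otimes\rho^{\otimes(k-a)}$ are thereby replaced by the tensor product $T^{u,v}$ of the families in Lemmas~\ref{lem:heavy} and~\ref{lem:light}. This family has weights $(\omega_{u,v},\rho^{\otimes k})$ with $\Tr\omega_{u,v}\le(md)^u(C_1d\sqrt k)^v$. If $r\le\sqrt k$ and $v\ge1$, we instead take $T^{u,v}=0$ and $\omega_{u,v}=0$. Define
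\begin{equation}
\omega_a=2^a\sum_{u=0}^a\binom au\omega_{u,a-u}.
\end{equation}
Then $\omega_0=\rho^{\otimes k}$, and $\Tr\omega_a\le D^a$ with $C=2(1+C_1)$.

\emph{Proof of Eq.~\eqref{eq:key1}.} Make these replacements in both halves. By Lemma~\ref{lem:weights}(a), the family $T^{u,v}\otimes(T^{u',v'})^T$ has weights $(\omega_{u,v}\otimes\omega_0^T,\ \omega_0\otimes\omega_{u',v'}^T)$. Lemma~\ref{lem:weights}(b) gives
\begin{equation}
W_{ab}(M)\le2^{a+b}\sum_{u,u'}\binom au\binom b{u'}\Tr[M(\omega_{u,a-u}\otimes\omega_0^T)]\,\Tr[M(\omega_0\otimes\omega_{u',b-u'}^T)],
\end{equation}
which is Eq.~\eqref{eq:key1}.

\emph{Proof of Eq.~\eqref{eq:key2}.} Transposing $M$ and exchanging its halves interchanges $a$ and $b$ in Eq.~\eqref{eq:W}. It therefore suffices to prove this bound, and the next, with exponent $a$. In the second half keep the original letters and symmetrize fully, so that the operators there become $(\omega_0^T)^{1/2}C_\beta^T$, with $C_\beta$ as in Lemma~\ref{lem:heavy}. For any family $(T_\alpha)$ on the first half, and $M_\alpha=\Tr_A[M(T_\alpha\otimes\id)]$, the first claim of that lemma gives
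\begin{equation}\label{eq:bessel}
\sum_{\alpha,\beta}\big|\Tr[M_\alpha(\omega_0^T)^{1/2}C_\beta^T]\big|^2\le\sum_\alpha\Tr[M_\alpha^\dagger M_\alpha\,\omega_0^T].
\end{equation}
For $T=T^{u,a-u}$ the right side is at most $\Tr\omega_{u,a-u}$, by Lemma~\ref{lem:weights}(c). Summing over the patterns gives $W_{ab}(M)\le\Tr\omega_a\le D^a$.

\emph{Proof of Eq.~\eqref{eq:key3}.} In the first half, admit $B_0$ as a letter and rotate to all $d^2$ matrix units. Let $M'$ be the partial expectation of $M$ in the $k-a$ remaining copies of $\rho$ in that half, so $\|M'\|\le1$. With $\rho_J=\bra J\rho^{\otimes a}\ket J$, we have $M_{IJ}=\binom ka^{1/2}\rho_J^{1/2}\bra JM'\ket I$. Hence
\begin{equation}
\sum_{I,J}M_{IJ}^\dagger M_{IJ}\le\binom ka\|\rho\|^a\sum_I\bra I(M')^2\ket I\le(kd\|\rho\|)^a\,\id ,
\end{equation}
and Eq.~\eqref{eq:bessel} completes the proof.
\end{proof}

\subsection{The exchange inequality}

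\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $E_{IJ}=\sum_{\vec x}(\ket I\bra J)_{\vec x}\otimes\id_{\mathrm{rest}}$. We claim that, for every $I$ and all $\phi,\chi$ in the range of $\Pi_\lambda\otimes\Pi_\lambda$,
\begin{equation}\label{eq:exchange}
\Big|\bra\phi\sum_JE_{IJ}\otimes E_{JI}\ket\chi\Big|\le L_\lambda^v\,\bra\phi E_{II}\otimes\id\ket\phi^{1/2}\,\bra\chi\id\otimes E_{II}\ket\chi^{1/2}.
\end{equation}
This implies the lemma. By continuity we may assume that $\sigma$ is invertible. With $\Sigma=\sigma^{\otimes\ell}$ and $\sigma_I=\bra I\sigma^{\otimes v}\ket I$,
\begin{equation}
F_{IJ}=\sigma_I^{-1/2}\,\Sigma^{1/2}E_{IJ}\Sigma^{1/2},\qquad G=\sum_I\sigma_I^{-1}\,\Sigma^{1/2}E_{II}\Sigma^{1/2}.
\end{equation}
All of these operators commute with $\Pi_\lambda$. Apply Eq.~\eqref{eq:exchange} to the images of two arbitrary vectors under $(\Pi_\lambda\Sigma^{1/2})^{\otimes2}$, multiply by $\sigma_I^{-1}$, and sum over $I$ with Cauchy--Schwarz. The result is Eq.~\eqref{eq:elem} with the stated weights.

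To prove the claim, note that it is equivalent to a factorization through a contraction, as in Eq.~\eqref{eq:fact}, of operators on $V^d_\lambda\otimes V^d_\lambda$. It therefore does not depend on the multiplicity with which $V^d_\lambda$ is realized. Put $h=\lambda_1'$. By Fact~\ref{fact:sw}, we may realize each factor as the $\lambda$-component of the space of $\ell$ bosons with one-particle space $\C^d\otimes\C^h$. Denote the annihilation operators of the two factors by $a_{ie}$ and $b_{ie}$, where $i\in[d]$ and $e\in[h]$. Write $a_{I\vec e}=a_{i_1e_1}\cdots a_{i_ve_v}$, and similarly for $b$. On the first factor $E_{IJ}=\sum_{\vec e}a_{I\vec e}^\dagger a_{J\vec e}$. Since the $a$ modes commute with the $b$ modes,
\begin{equation}
\sum_JE_{IJ}\otimes E_{JI}=\sum_{\vec e,\vec f}a^\dagger_{I\vec e}\,X_{e_1f_1}\cdots X_{e_vf_v}\,b_{I\vec f},\qquad X_{ef}=\sum_jb^\dagger_{jf}a_{je}.
\end{equation}
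Introduce $v$ auxiliary registers $\C^h$ and define
\begin{equation}
\ket{\tilde\phi}=\sum_{\vec e}\ket{\vec e}\otimes a_{I\vec e}\ket\phi,\qquad
\ket{\tilde\chi}=\sum_{\vec f}\ket{\vec f}\otimes b_{I\vec f}\ket\chi,\qquad
\mathbb X_p=\sum_{e,f}(\ket e\bra f)_p\otimes X_{ef}.
\end{equation}
The left side of Eq.~\eqref{eq:exchange} is $|\bra{\tilde\phi}\mathbb X_1\cdots\mathbb X_v\ket{\tilde\chi}|$, and the right side is $L_\lambda^v\|\tilde\phi\|\,\|\tilde\chi\|$. It remains to find a subspace that contains $\tilde\chi$, is preserved by every $\mathbb X_p$, and on which $\|\mathbb X_p\|\le L_\lambda$.

Regard the $a$ and $b$ modes together as the modes of $\C^d\otimes\C^{2h}$. Their Fock space is $\bigoplus_\nu V^d_\nu\otimes V^{2h}_\nu$. Let $\mathcal F$ be the sum of the terms with $\nu_1\le2\lambda_1$. Let $\hat n$ count the particles with $i=1$. Its largest eigenvalue on $V^d_\nu$ is $\nu_1$, so a $U(d)$-invariant subspace lies in $\mathcal F$ exactly when $\hat n\le2\lambda_1$ on it. The product of the two $\lambda$-components has this property. So does the span of its images under all products of $v$ annihilation operators, which is again invariant. Thus $\tilde\chi\in(\C^h)^{\otimes v}\otimes\mathcal F$.

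The operators $X_{ef}$ belong to the complexified Lie algebra of $U(2h)$, so they preserve $\mathcal F$. Moreover $\mathbb X_p$ is an off-diagonal block of the operator in Fact~\ref{fact:jm}, taken in dimension $2h$. Its norm on $(\C^h)^{\otimes v}\otimes\mathcal F$ is therefore at most $\max\{2\lambda_1,2h\}=L_\lambda$.
\end{proof}

\section{Sample complexity lower bounds}\label{app:lower}

Fix an integer $1\le t\le d/2$ such that either $t=1$ or $t\le\sqrt k/8$, and put $n=t(d-t)$. Split $\C^d=\C^t\oplus\C^{d-t}$ along the computational basis, and introduce a purifying system $\C^t$. For $z\in\C^{d-t}\otimes\C^t\cong\C^n$ define
\begin{equation}
\ket{\Psi_z}=\frac{\ket\Phi+\ket z/\sqrt k}{\sqrt{1+\|z\|^2/k}}\ \in\ \C^d\otimes\C^t,\qquad
\ket\Phi=\frac1{\sqrt t}\sum_{c=1}^t\ket c\ket c ,
\end{equation}
where $\ket z=\sum_iz_i\ket i$ is not normalized. Let $\rho_z$ be the reduced state on $\C^d$. It has rank at most $t$, and $\rho_z^*=\rho_{z^*}$.

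\begin{proposition}\label{prop:lower}
There are an absolute constant $\eps_0>0$, a $k$-pair experiment and a set $\mathcal S$ such that the following hold for all $\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] Task~\ref{task:est} on the states $\rho_z$ with $\|z\|\le1$ requires $\Omega(k\sqrt n/\eps+k/\eps^2)$ copies.
\item[(b)] Task~\ref{task:samp} on the states $\rho_z$ requires $\Omega(kn/\eps)$ copies.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and of the lower bound in Theorem~\ref{thm:hot} using Proposition~\ref{prop:lower}]
For Theorem~\ref{thm:lower}, take $t=\max\{1,\lfloor\min\{r,d/2,\sqrt k/8\}\rfloor\}$. Then $\kappa/16\le t\le r$ and $n\ge d\kappa/32$.

For Theorem~\ref{thm:hot}, take $t=\max\{1,\lfloor\sqrt k/8\rfloor\}$ and apply the proposition in dimension $d_0=\lfloor\Lambda/4\rfloor t$. Then $2t\le d_0\le d$ and $n=t(d_0-t)=\Omega(k\Lambda)$. For $\|z\|\le1$, the reduced state on the purifying system shows that $\|\rho_z\|\le1/t+1/k\le2/t$. Tensor $\rho_z$ with a maximally mixed state of dimension $\lfloor d/d_0\rfloor\ge d/(2d_0)$ and embed it in $\C^d$. The result has norm at most $4d_0/(td)\le\Lambda/d$. The extra factor can be added or discarded freely, for the state and for its conjugate, so part (a) applies.
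\end{proof}

\subsection{The hard experiment}

We first show that $k$ copies of $\rho_z$ contain an exact pure state of dimension $n+1$. The operator $Q$ below is the one inverted in probabilistic port-based teleportation~\cite{IH,SSMH}.

\begin{lemma}\label{lem:extract}
There is a trace-nonincreasing completely positive map that takes $\rho_z^{\otimes k}$ to $g(z)\ket{\xi_z}\bra{\xi_z}$ for every $z$, where
\begin{equation}
\ket{\xi_z}=\ket0+\ket z\in\C\oplus\C^n,\qquad g(z)=\gamma\,(1+\|z\|^2/k)^{-k},
\end{equation}
and $\gamma\in[1/4,1/2]$ does not depend on $z$. In particular $e^{-\|z\|^2}/4\le g(z)\le1/2$.
\end{lemma}
\begin{proof}
Let $\mathcal H_0=(\C^t)^{\otimes k}$, and let $\mathcal H_1\subset(\C^d)^{\otimes k}$ be the subspace in which exactly one copy lies in $\C^{d-t}$. We identify $\mathcal H_1$ with $\C^{d-t}\otimes\mathcal B$, where $\mathcal B=\bigoplus_{x=1}^k(\C^t)^{\otimes([k]\setminus\{x\})}$. Define $V:\C^t\otimes\mathcal H_0\to\mathcal B$ by
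\begin{equation}
V(\ket c\otimes\ket\phi)=\sqrt{t/k}\ \bigoplus_{x=1}^k\bra c_x\ket\phi .
\end{equation}
Contracting the first register of $\ket\Phi$ with $\sqrt t\bra c$ leaves $\ket c$ on the purifying system. Hence the components of $(\ket\Phi+\ket z/\sqrt k)^{\otimes k}$ in $\mathcal H_0$ and $\mathcal H_1$ are
\begin{equation}\label{eq:components}
\ket\Phi^{\otimes k}\qquad\text{and}\qquad(\id_{d-t}\otimes V)\big(\ket z\otimes\ket\Phi^{\otimes k}\big),
\end{equation}
where identities on the $k$ purifying systems are implicit.

We have
\begin{equation}
Q:=V^\dagger V=\frac tk\sum_{c,c'}\ket c\bra{c'}\otimes E_{cc'},\qquad E_{cc'}=\sum_x(\ket c\bra{c'})_x .
\end{equation}
Write $V_\lambda^t=\det^{\lambda_t}\otimes V^t_\mu$, where $\mu_i=\lambda_i-\lambda_t$. On this space $E_{cc'}$ acts as $\lambda_t\delta_{cc'}$ plus its action $E^\mu_{cc'}$ on $V_\mu^t$. The operator $\sum_{c,c'}\ket c\bra{c'}\otimes E^\mu_{cc'}$ is positive semidefinite, because up to scale it is a restriction of $V^\dagger V$ for $|\mu|$ copies. Therefore $Q\ge t\lambda_t/k$ on the range of $\id\otimes\Pi_\lambda$.

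Let $\Pi$ be the sum of the projectors $\Pi_\lambda$ on $\mathcal H_0$ with $\lambda_t\ge k/(2t)$. Then $Q$ commutes with $\id\otimes\Pi$ and is at least $1/2$ on its range. Inverting $Q$ there, put $R=2^{-1/2}Q^{-1}(\id\otimes\Pi)V^\dagger$. It satisfies
\begin{equation}
RR^\dagger=\tfrac12Q^{-1}(\id\otimes\Pi)\le\id,\qquad RV=2^{-1/2}\,\id\otimes\Pi .
\end{equation}
Define $K:(\C^d)^{\otimes k}\to(\C\oplus\C^n)\otimes\mathcal H_0$ to be $2^{-1/2}\ket0\otimes\Pi$ on $\mathcal H_0$, $\id_{d-t}\otimes R$ on $\mathcal H_1$, and zero on their orthogonal complement. The two ranges are orthogonal, so $\|K\|\le1$. By Eq.~\eqref{eq:components},
\begin{equation}
K\ket{\Psi_z}^{\otimes k}=2^{-1/2}(1+\|z\|^2/k)^{-k/2}\,\ket{\xi_z}\otimes\Pi\ket\Phi^{\otimes k}.
\end{equation}
Applying $K$ and discarding $\mathcal H_0$ is the required map, with $\gamma=\frac12\Pr[\lambda_t\ge k/(2t)]$ for $\lambda$ as in Fact~\ref{fact:ow}. If $t=1$ this probability is $1$. Otherwise $k/t-\lambda_t$ is nonnegative with mean at most $2\sqrt k$. By Markov's inequality it exceeds $k/(2t)$ with probability at most $4t/\sqrt k\le1/2$.
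\end{proof}

The experiment applies this map to $\rho^{\otimes k}$ and to $(\rho^*)^{\otimes k}$. If both applications succeed, it measures the two outputs, and reports $i\in[n]$ on finding them in the state $(\ket i\ket0-\ket0\ket i)/\sqrt2$. In every other case it reports $0$. The overlap of that state with $\ket{\xi_z}\ket{\xi_{z^*}}$ is $(z_i-z_i^*)/\sqrt2$. Taking $\mathcal S=[n]$, we obtain
\begin{equation}\label{eq:p}
p_z(i)=2g(z)^2(\im z_i)^2,\qquad p_z(\mathcal S)=2g(z)^2\|\im z\|^2 .
\end{equation}

\subsection{Reduction to coherent states}

A learner without conjugates can be simulated from a coherent state by Poissonization. We write $\ket\beta_{\mathrm c}$ for the normalized coherent state with amplitude vector $\beta$.

\begin{lemma}\label{lem:coherent}
Suppose that a measurement on $\rho_z^{\otimes N}$ has outcome probabilities $q_z(s)$, and put $A=\sqrt{40N/k}$. There are operators $E_s\ge0$ on $n$ bosonic modes, with $\sum_sE_s\le\id$, whose expectations in $\ket{Az}_{\mathrm c}$ are $\pi(z)q_z(s)$, where $0.9\le\pi(z)\le1$.
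\end{lemma}
\begin{proof}
Add one mode, corresponding to the vector $\ket\Phi$, in the coherent state of amplitude $\sqrt{40N}$. Together the modes are in the coherent state of the one-particle vector $\sqrt{40N}(\ket\Phi+\ket z/\sqrt k)$. Measuring the total particle number gives a Poisson variable $\ell$ of mean at least $40N$, and leaves $\ket{\Psi_z}^{\otimes\ell}$. If $\ell\ge N$, keep $N$ copies of $\rho_z$ and perform the given measurement. By Chebyshev's inequality, $\Pr[\ell<N]\le4/(40N)\le0.1$.
\end{proof}

\subsection{Estimation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a)]
Suppose that $N$ copies distinguish two ensembles of states $\rho_z$, with success probability $2/3$ on each. By Lemma~\ref{lem:coherent}, the corresponding mixtures of coherent states have trace distance at least $0.9\cdot\frac23-\frac13>\frac14$. An algorithm for Task~\ref{task:est} achieves this whenever $p_z(\mathcal S)$ is constant on each ensemble and the two values differ by at least $3\eps$.

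For the first term, let $0<\delta\le1$. In one ensemble $z$ is uniform on $\{\pm\sqrt{\delta/n}\}^n$, and in the other it is uniform on $\{\pm i\sqrt{\delta/n}\}^n$. By Eq.~\eqref{eq:p}, $p_z(\mathcal S)$ is zero on the first and at least $\delta e^{-2}/8\ge\delta/60$ on the second. Both mixtures are products over the modes. Put $s=A^2\delta/n$. In each mode we compare the equal mixture of $\ket{\pm\sqrt s}_{\mathrm c}$ with that of $\ket{\pm i\sqrt s}_{\mathrm c}$. Each is a direct sum of two unnormalized pure states, one with even and one with odd particle number. Adding the absolute overlaps in the two sectors gives the root fidelity
\begin{equation}
f=e^{-s}(|\cos s|+|\sin s|)\ge1-s^2,
\end{equation}
where we used $\frac{d}{ds}\,e^{-s}(\cos s+\sin s)=-2e^{-s}\sin s\ge-2s$. The squared trace distance is at most $1-f^{2n}\le2ns^2$. Thus $ns^2\ge1/32$, that is,
\begin{equation}\label{eq:reality}
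N\ge\frac{k\sqrt{n/32}}{40\,\delta}.
\end{equation}
Taking $\delta=180\eps$ gives $N=\Omega(k\sqrt n/\eps)$.

For the second term, take $z=(iy,0,\dots,0)$ with $1/4\le y\le1/2$. Then $p_z(\mathcal S)=2\gamma^2y^2(1+y^2/k)^{-2k}\ge1/240$. Its logarithmic derivative in $y$ is at least $2/y-4y\ge2$. The values at $y=1/4$ and $y=1/4+360\eps$ therefore differ by at least $3\eps$, provided $\eps\le1/1440$. The two coherent states have trace distance at most $360A\eps$. Hence $A\ge1/(1440\eps)$ and $N=\Omega(k/\eps^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
The upper bound is Theorem~\ref{thm:est} with $\eps=1/7$. For the lower bound, use the two ensembles above with $\delta=1$, and $t$ as in the proof of Theorem~\ref{thm:lower}. A constant number of repetitions of the experiment distinguishes them, while Eq.~\eqref{eq:reality} applies to any tester without conjugates.
\end{proof}

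\subsection{Sampling}

The probability $p_z(i)$ vanishes when $z_i$ is real and grows quadratically away from the real axis. A measurement on a weak coherent state cannot behave in this way. The reason is the following form of Hardy's convexity theorem for means of analytic functions.

\begin{lemma}\label{lem:convex}
Let $0\le E\le\id$ act on one mode, and let $X$ be a centered real Gaussian of variance $w>0$. Let $q(Y)$ be the expectation of $E$ in $\ket{X+iY}_{\mathrm c}$, averaged over $X$. Then
\begin{equation}
q(Y)^2\le e^{(4+1/w)Y^2}\,q(0)\,q(2Y).
\end{equation}
\end{lemma}
\begin{proof}
Put $c=1+1/(2w)$, and define the entire vector-valued function $F(\beta)=e^{-c\beta^2/2}E^{1/2}\sum_{j\ge0}\beta^j\ket j/\sqrt{j!}$. For $\beta=X+iY$,
\begin{equation}\label{eq:Fnorm}
\|F(\beta)\|^2=e^{-X^2/(2w)}\,e^{(1+c)Y^2}\,\big\|E^{1/2}\ket\beta_{\mathrm c}\big\|^2 .
\end{equation}
Thus $J(Y):=\int\|F(X+iY)\|^2dX=\sqrt{2\pi w}\,e^{(1+c)Y^2}q(Y)$. The function $u\mapsto\langle F(\bar u+iY),F(u+iY)\rangle$ is entire, and by Eq.~\eqref{eq:Fnorm} it has Gaussian decay in every horizontal strip. Moving its contour from $\mathbb R$ to $\mathbb R+iY$ gives
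\begin{equation}
J(Y)=\int\langle F(X),F(X+2iY)\rangle\,dX\le\sqrt{J(0)J(2Y)}.
\end{equation}
This is the claim, since $2(1+c)=4+1/w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
Suppose that a measurement on $N$ copies has output distribution $q_z$ with $H^2(p_z,q_z)\le\eps$ for every $z$. Put $c_1=e^{-10}/10$ and $C_2=240e^5/c_1^2$. Assume $\eps\le1/C_2$, and set $\delta=C_2\eps\le1$ and $h=\sqrt{\delta/n}$.

Draw the real and imaginary parts of the coordinates of $z$ independently. The real parts are centered Gaussians of variance $1/n$, and the imaginary parts are uniform on $\{0,h,2h\}$. Let $\E_{i,j}$ denote expectation conditioned on $\im z_i=jh$. With $\pi(z)$ as in Lemma~\ref{lem:coherent}, define for $j=0,1,2$
\begin{equation}
P_j=\sum_{i=1}^n\E_{i,j}[\pi(z)p_z(i)],\qquad Q_j=\sum_{i=1}^n\E_{i,j}[\pi(z)q_z(i)].
\end{equation}
By Eq.~\eqref{eq:p}, $P_0=0$ and $P_2\le2\delta$. Since $\E_{i,1}\|z\|^2\le1+4\delta\le5$, Jensen's inequality gives $P_1\ge0.9\cdot2\delta\cdot e^{-10}/16\ge c_1\delta$. Each conditioning event has probability $1/3$, so the triangle inequality in $L^2$ gives
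\begin{equation}
\big(\sqrt{P_j}-\sqrt{Q_j}\big)^2\le\sum_{i=1}^n\E_{i,j}\Big(\sqrt{p_z(i)}-\sqrt{q_z(i)}\Big)^2\le3\eps .
\end{equation}
As $C_2\ge12/c_1$, it follows that
\begin{equation}\label{eq:Qs}
Q_0\le3\eps,\qquad Q_1\ge c_1\delta/4,\qquad Q_2\le5\delta .
\end{equation}

Now take the operator $E_i$ of Lemma~\ref{lem:coherent} and average it over the states of all modes other than $i$. By independence, this gives a single-mode operator between $0$ and $\id$ that does not depend on $z_i$. Apply Lemma~\ref{lem:convex} to it with $w=A^2/n$ and $Y=Ah$, for which $(4+1/w)Y^2=4A^2\delta/n+\delta$. Taking square roots and summing over $i$ with Cauchy--Schwarz yields
\begin{equation}
Q_1^2\le e^{4A^2\delta/n+1}\,Q_0Q_2 .
\end{equation}
By Eq.~\eqref{eq:Qs}, the exponential is at least $c_1^2C_2/240=e^5$. Hence $A^2\delta\ge n$, which means that $N\ge kn/(40C_2\eps)$. Both parts of the proposition hold with $\eps_0=1/C_2$.
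\end{proof}

\end{document}
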